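# Stochastic Internal Reward States in RLHF: A Condition Number Replaces the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kausik, Mutti, Pacchiano and Tewari model a human rater by a hidden internal state that affects rewards but not observed transitions. Their guarantees assume that this state evolves deterministically, and their hard example is a combination lock that costs $A^H$ episodes under end-of-episode feedback. We determine what this cost becomes when the internal state is random. Suppose that it takes $U$ values and that each step changes it with probability at most $\gamma<1/2$, in an otherwise arbitrary and unknown way. For fixed $U$, we show that the worst-case sample complexity is $\min\{A,(1-2\gamma)^{-2}\}^H/\varepsilon^2$ up to polynomial and logarithmic factors. In particular, it is polynomial when $\gamma=O(\log H/H)$, without intermediate feedback or any observability condition. More generally, the number of actions is replaced by the squared condition number of the internal dynamics. When the rater forgets, this gives a sharp polynomial rate in $1/\varepsilon$ that does not depend on the mixing time. The main tool is an extrapolation inequality for products of unknown, non-commuting matrices. We also show that the guarantee fails if the internal state can influence observed transitions.

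## 1 Introduction

Human feedback depends on mood, attention and trust, none of which the learner observes. Kausik et al. (2024) formalize this as reinforcement learning with partially observed reward states (PORRL). The agent moves through an ordinary MDP while the rater moves through internal states that determine the reward.

Their model allows random internal states, but their algorithms are analyzed for deterministic ones. Their central example is a combination lock, in which one wrong action ruins the episode with certainty. Feedback at every step makes the lock easy. With feedback only at the end, it takes on the order of $A^H$ episodes.

A human rater is unlikely to be so brittle. Persistence is a characteristic feature of the internal states studied in neuroscience (Flavell et al., 2022), and one would expect a single token to change a reader's mood only with small probability. It is unclear whether this helps. The internal state is still never observed, its law depends on the whole trajectory, and slow change means long memory. We ask:

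> *What does the $A^H$ cost of a hidden reward state become when no single step can change that state with certainty?*

**Contributions:**

- **An extrapolation inequality:** In Section 3.1, we bound a long product of well-conditioned matrices by products with only $O(d)$ factors, where $d$ is the dimension. The exponential part of the constant is optimal.
- **An algorithm for stochastic internal states:** In Section 3.2, we give POR-Splice. Its sample complexity is $(SAH)^{O(U)}\min\{A,\kappa^2\}^m/\varepsilon^2$ up to a logarithm, where $\kappa$ is the condition number of the internal dynamics and $m\le H$ is their memory.
- **Matching lower bounds:** In Section 4.1, we show that the base $\min\{A,\kappa^2\}$ is exact for every $A$ and $\kappa$, and that the degree of the polynomial must grow linearly with $U$.
- **A separation from POMDPs:** In Section 4.2, we show that $A^{\Omega(\gamma H)}$ episodes are needed if the same internal state may also drive observed transitions.

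### 1.1 Related Work

**RLHF with hidden reward states.** The bounds of Kausik et al. (2024) use the eluder dimension or a history-aware Bellman-eluder dimension. The first can be superpolynomial where our bound is polynomial (Proposition 1), and the gain they obtain from the second requires intermediate feedback. Chen et al. (2025) handle outcome feedback under coverability, which is $A^H$ when histories serve as states. Zolnouri and Cayci (2026) study reward estimation from preferences in POMDPs. For deterministic automata, Bourel et al. (2024) assume that the automaton state is observed, while Ronca and De Giacomo (2021) pay for reachability and distinguishability under uniform play.

**Partial observability.** Guarantees for revealing POMDPs (Liu et al., 2022; Chen et al., 2023) and short-memory models (Efroni et al., 2022; Kara and Yüksel, 2022) rely on a window of steps, at a cost exponential in its length. In our setting, nothing about the internal state may be observed before step $H$, and its memory may span the episode.

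**Latent MDPs.** The closest positive results are those of Kwon et al. (2023, 2024), who need $(SAH)^{O(U)}$ episodes when one of $U$ hidden contexts stays fixed during the episode. We borrow their idea of exploring with policies assembled from a few segments. The settings are incomparable: their context can drive transitions, while ours moves in response to the agent.

**Branching programs.** Our inequality has two qualitative precedents. Low-weight inputs form hitting sets for regular branching programs (Braverman et al., 2014), and invertible factors give rank concentration for algebraic branching programs (Agrawal et al., 2015). Those results decide whether a function vanishes, whereas learning from noisy feedback requires a bound on its size. The Turán–Nazarov inequality (Nazarov, 1993) gives such a bound for exponential sums, which correspond to powers of a single matrix.

## 2 Defining PORRL with Stochastic Internal States

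### 2.1 The Model

There are $S$ observed states, $A\ge2$ actions and $U\ge2$ internal states. An episode has $H$ steps and starts at a fixed $s_1$. Observed states follow an unknown kernel $P_h(\cdot\mid s,a)$.

The internal state starts from an unknown law $\nu$. At step $h$, it moves from $u_{h-1}$ to $u_h$ according to an unknown $U\times U$ stochastic matrix $W_h(s_h,a_h)$. Feedback arrives at a set $\mathcal H_p\subseteq[H]$ of $p$ steps that includes $H$. At these steps, the learner receives $o_h\sim\mathrm{Ber}(r_h(s_h,u_h,a_h))$ for an unknown reward $r_h\in[0,1]$. We call $(\nu,W,r)$ the *internal model*.

As in Kausik et al. (2024), a policy maps the observed state-action history to a distribution over actions, and feedback is used between episodes. We write laws as row vectors. For a trajectory $\tau$,
$$f_h(\tau):=\mathbb E[o_h\mid\tau]=\nu\,W_1(s_1,a_1)\cdots W_h(s_h,a_h)\,r_h(s_h,\cdot,a_h).$$
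The value of a policy is $V(P,f,\pi)=\mathbb E_P^\pi\sum_{h\in\mathcal H_p}f_h(\tau)$. The sample complexity $N(\varepsilon,\delta)$ is the least number of episodes after which some learner outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$ on every instance.

### 2.2 Condition Number and Memory

Call a vector *balanced* if its entries sum to zero. The difference of two laws is balanced.

**Assumption 1.** The internal model lies in a known class $\mathcal M$. There are $0\le\rho\le\bar\rho\le1$, with $\bar\rho>0$, such that every update matrix $W$ in the class and every balanced $v$ satisfy
$$\rho\|v\|_1\le\|vW\|_1\le\bar\rho\|v\|_1 .$$

Every class satisfies this with $\rho=0$ and $\bar\rho=1$.

**Definition 1.** The *condition number* is $\kappa=\bar\rho/\rho\in[1,\infty]$. The *effective number of actions* is $A_{\rm eff}=\min\{A,\kappa^2\}$. The *memory* at accuracy $\varepsilon$ is the least $m\in[H]$ such that every product $Q$ of $m$ consecutive updates of a model in $\mathcal M$ satisfies $\|vQ\|_1\le\frac{\varepsilon}{8p}\|v\|_1$ for all balanced $v$. If there is no such $m$, we set $m=H$.

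**Definition 2.** For $0<\gamma<1/2$, an internal model is *$\gamma$-persistent* if all diagonal entries of its updates are at least $1-\gamma$.

Such an update has the form $(1-\gamma)I+\gamma W'$ with $W'$ stochastic. Assumption 1 therefore holds with $\rho=1-2\gamma$ and $\bar\rho=1$. Three difficulties remain even when $\gamma=1/H$.

- **Short windows do not suffice:** The first half of the episode can have a constant effect on the final reward.
- **Counting changes does not suffice:** The lock can be modeled with a state that changes at most once, so a proof must use the bound on the probability of each change.
- **The eluder dimension is large:** We prove the following in Appendix D.

**Proposition 1 (Eluder Dimension).** *Let $\mathcal F_H$ be the class of functions $f_H$ induced by $(1/H)$-persistent models with $S=1$ and $U=4$. Then $\dim_E(\mathcal F_H,1/H)\ge A^{\Omega(\log H/\log\log H)}$ as $H\to\infty$.*

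## 3 Learning by Splicing Policies

### 3.1 An Extrapolation Inequality

Fix a trajectory whose reward we want to predict. The learner cannot afford to try every trajectory, but it can travel between any two points of this one by some route of its own. The internal state then undergoes a different and unrelated sequence of updates. We show that routes with only a few legs still control the original trajectory.

Let $E$ be a normed subspace, of dimension $d\ge1$, of a real vector space $X$. For $0\le i<j\le n$, let $C_{ij}$ be a linear map on $X$, acting on the right, with $xC_{ij}-x\in E$ for all $x$. Fix $z_0\in X$. A *chain to $j$ with $k$ legs* is a sequence $0=i_0<\dots<i_k=j$. Its *endpoint* is $z_0C_{i_0i_1}\cdots C_{i_{k-1}i_k}$.

**Theorem 1 (Extrapolation).** *Let $0<\rho\le\bar\rho$ and $\kappa=\bar\rho/\rho$. Suppose that $\rho^{j-i}\|v\|\le\|vC_{ij}\|\le\bar\rho^{\,j-i}\|v\|$ for all $v\in E$ and $i<j$. Then every linear functional $g$ on $X$ satisfies*
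$$|g(z_0C_{01}C_{12}\cdots C_{n-1,n})|\le(18n)^d\,\kappa^n\max_z|g(z)|,$$
*where $z$ ranges over the endpoints of chains to $n$ with at most $2d+1$ legs.*

No relation between the maps $C_{ij}$ is assumed. There is also no additive error, which is what gives the rate $1/\varepsilon^2$ below.

The proof, in Appendix A, studies the convex hull of the differences between endpoints of short chains. If this set is thin at the end, invertibility forces it to have been thin at all earlier times. The long product then had little room to drift away from it. We apply this argument once for each dimension.

### 3.2 POR-Splice

A *node* is a triple $x=(h,s,a)$, and a trajectory visits it if $(s_h,a_h)=(s,a)$. Given an estimated kernel $\hat P$, let $\pi_x$ be a Markov policy that maximizes the $\hat P$-probability of $s_h=s$ from every earlier state and plays $a$ at step $h$. It exists by backward induction.

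An *itinerary* $\sigma=(x_1,\dots,x_k)$ is a list of $0\le k\le4U-2$ nodes with increasing times. The spliced policy $\pi_\sigma$ follows $\pi_{x_1}$ through the time of $x_1$, then $\pi_{x_2}$ through the time of $x_2$, and so on. Afterwards it plays uniformly. There are $M\le(SAH+1)^{4U-2}$ itineraries.

**Algorithm 1: POR-Splice**

1. **Estimate** $\hat P$ from $T$ episodes of reward-free exploration (Appendix B.1).
2. **Play** $\pi_\sigma$ for $T$ episodes, drawing a fresh uniform itinerary each time.
3. **Fit** $\hat f_h$ to these episodes by least squares over a finite cover of the class, for each $h\in\mathcal H_p$ (Appendix B.2).
4. **Output** a policy maximizing $V(\hat P,\hat f,\pi)$.

**Theorem 2 (POR-Splice Sample Complexity).** *There is a universal constant $c$ such that, under Assumption 1 and for $\varepsilon,\delta\in(0,1)$, POR-Splice outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$ whenever*
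$$T\ge(SAH)^{cU}\,\frac{A_{\rm eff}^{\,m}}{\varepsilon^2}\,\log\frac2{\varepsilon\delta}.$$

**Remark 1 (Comparison to past results).** The bound with $A^m$ in place of $A_{\rm eff}^m$ is the familiar finite-window bound. The new part is $\kappa^{2m}$. For $(1/H)$-persistent models with $H\ge4$, the former is $A^H$ and the latter is at most $e^6$. With $A=H$, Proposition 1 shows that eluder-based bounds are also superpolynomial on this class.

**Remark 2 (Exploration ignores feedback).** The policies in steps 1 and 2 do not depend on any ratings. All trajectories can be collected first and rated in one batch.

## 4 Lower Bounds and Sharp Rates

### 4.1 A Soft Combination Lock

Our hard instance has two internal states. A wrong digit makes the rater forget the initial state a little faster than a correct digit does. The proofs for this section are in Appendix C.

**Theorem 3 (Lower Bounds).** *The following hold for every feedback set $\mathcal H_p$, even with known deterministic transitions.*

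*(a) Let $U=2$ and $S\ge AH^2$, and let $\mathcal M$ contain all models satisfying the bounds in Assumption 1. For every $m'\in[H]$ with $\bar\rho^{\,m'}\ge8\varepsilon$,*
$$N(\varepsilon,1/4)\ge\frac{A_{\rm eff}^{\,m'-1}}{192\,H\varepsilon^2}.$$
*If $\bar\rho=1$ and $\rho=1-2\gamma$, the hard instances are $\gamma$-persistent.*

*(b) For $\gamma$-persistent models with $S=1$, $H\ge U$ and $\varepsilon\le\gamma^{U-1}/8$, we have $N(\varepsilon,1/4)\ge A^{U-1}/(96\varepsilon^2)$.*

Part (b) shows that the exponent $cU$ in Theorem 2 has the right order. Part (a) answers the question from the introduction.

**Corollary 1 (Persistent Raters).** *Let $\Gamma=\min\{A,(1-2\gamma)^{-2}\}$ and $\varepsilon\le1/8$. For $\gamma$-persistent models,*
$$\frac{\Gamma^{H-1}}{192\,H\varepsilon^2}\le N(\varepsilon,1/4)\le(SAH)^{O(U)}\,\frac{\Gamma^H}{\varepsilon^2}\log\frac1\varepsilon,$$
*where the lower bound assumes $S\ge AH^2$. In that range, for fixed $U$ and $\gamma\le1/4$, the sample complexity is polynomial if and only if $\gamma H=O(\log(SAH))$.*

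When the rater also forgets, only the ratio of the fastest to the slowest forgetting rate matters.

**Corollary 2 (Forgetful Raters).** *Suppose that $\bar\rho<1$ and $\rho=\bar\rho^{\,\alpha}$ for some $\alpha\ge1$. Then*
$$N(\varepsilon,\delta)\le(SAH)^{O(U)}\,(8p/\varepsilon)^{2\alpha}\log\frac2{\varepsilon\delta}.$$
*In the setting of Theorem 3(a), if $\kappa^2\le A$ and $\bar\rho^{\,H}\le8\varepsilon\le\bar\rho$, then $N(\varepsilon,1/4)\ge(8\varepsilon)^{-2\alpha}/(3HA^2)$.*

For example, suppose that all off-diagonal entries of the updates lie in $[\xi,C\xi]$, where $CU\xi\le1/4$. We may take $\bar\rho=1-U\xi$ and $\alpha=3C$, since $1-2CU\xi\ge(1-U\xi)^{3C}$. For fixed $C$ and $U$, learning is then polynomial however small $\xi$ is. A finite-window method would need a window of order $\min\{H,1/\xi\}$.

### 4.2 The Guarantee Fails for POMDPs

Theorem 2 depends on the feature that distinguishes PORRL from general partial observability.

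**Proposition 2 (Separation).** *Suppose that $s_{h+1}$ may also depend on $u_h$. For $\gamma$-persistent models with $U=4$ and $S=H$,*
$$N(1/4,1/4)\ge\tfrac34A^{\lfloor\gamma(H-1)\rfloor}-4 .$$

With $A=H$ and $\gamma=\log H/H$, this is $H^{\Omega(\log H)}$, while the upper bound in Corollary 1 is polynomial.

## 5 Conclusions and Future Work

We have identified the exponential cost of learning with a stochastic internal state of bounded size. It is $\min\{A,\kappa^2\}$ per step of memory, and the deterministic lock is the case $\kappa=\infty$. The results suggest two practical points.

- Long memory alone does not make outcome feedback statistically expensive. The cost comes from variation in how quickly the rater forgets.
- Data collected by switching a few times between goal-reaching policies can cover internal states that the learner never sees.

Our guarantees are statistical, and we do not claim that the least squares step is efficient. We have not obtained $\sqrt T$ regret or the exact polynomial factors. Nonlinear feedback links, and policies that react to feedback within an episode, are also left open.

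## A Proof of the Extrapolation Inequality

### A.1 Two Facts about Widths

Let $B$ be the closed unit ball of $E$. A *body* is a nonempty, compact, convex, symmetric subset of $E$, possibly with empty interior. Its Kolmogorov widths are
$$w_t(K)=\min_{\dim V\le t}\ \max_{x\in K}\ \operatorname{dist}(x,V),$$
where $V$ ranges over subspaces of $E$.

**Lemma 1.** *Let $K$ and $K'$ be bodies, and let $\eta\ge0$.*

*(i) If a linear map $L$ on $E$ satisfies $\|vL\|\ge\|v\|$ for all $v$, and $KL\subseteq K'$, then $w_t(K)\le w_t(K')$.*

*(ii) If $K\subseteq V+\eta B$ and $\dim V\le t+1$, then every $v\in V$ with $\|v\|\le w_t(K)+\eta$ lies in $K+3\eta B$.*

*Proof.* (i) The map $L$ is invertible and $\|L^{-1}\|\le1$. So $K'\subseteq V+wB$ implies $K\subseteq VL^{-1}+wB$.

(ii) Let $r=w_t(K)-\eta$. If $r\le0$, then $\|v\|\le2\eta$ and we are done. Otherwise let $Q=(K+\eta B)\cap V$, and note that $K\subseteq Q+\eta B$.

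We claim that $rB\cap V\subseteq Q$. If not, separation within $V$ gives a functional $\varphi$ on $V$ of norm one with $\max_Q|\varphi|<r$. Each $x\in Q$ is at distance $|\varphi(x)|$ from $\ker\varphi$, which has dimension at most $t$. Hence $w_t(K)<r+\eta$, a contradiction.

Since $\|v\|\le r+2\eta$, we conclude that $v\in Q+2\eta B\subseteq K+3\eta B$. ∎

### A.2 Proof of Theorem 1

Let $D_k(j)$ be the convex hull of all differences between endpoints of chains to $j$ with at most $k$ legs. All endpoints lie in $z_0+E$, so $D_k(j)$ is a body. We have $D_k(0)=\{0\}$, and appending a leg gives $D_k(i)C_{ij}\subseteq D_{k+1}(j)$.

Let $z_j=z_0C_{01}\cdots C_{j-1,j}$ and $b_j=z_0C_{0j}$, with $b_0=z_0$. We rescale by setting
$$y_j=\bar\rho^{-j}(z_j-b_j),\qquad L_j=\bar\rho^{-1}C_{j-1,j}|_E,\qquad K_k(j)=\rho^{-j}D_{k+1}(j).$$
The bodies $K_k(j)$ increase with $k$, and they have three further properties.

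**(P1)** For $i\le j$, we have $w_t(K_k(i))\le w_t(K_{k+1}(j))$. For $i<j$, this is Lemma 1(i) with $L=\rho^{-(j-i)}C_{ij}|_E$.

**(P2)** We have $\|L_j\|\le1$ and $K_k(j-1)L_j\subseteq\kappa^{-1}K_{k+1}(j)\subseteq K_{k+1}(j)$.

**(P3)** We have $y_0=0$ and $y_j-y_{j-1}L_j=\bar\rho^{-j}(b_{j-1}C_{j-1,j}-b_j)\in K_1(j)$.

Let $a_t=n(18n)^t$. We prove by induction on $t=0,\dots,d-1$ that
$$y_j\in a_t\Big(K_{2t+2}(j)+w_t\big(K_{2t+2}(j)\big)B\Big)\qquad\text{for all }0\le j\le n.\tag{1}$$

**Base case.** By (P3), (P2) and (P1),
$$\|y_j\|\le\sum_{i=1}^jw_0(K_1(i))\le n\,w_0(K_2(j)).$$

**Inductive step.** Assume (1) for $t$, and write $k=2t+2$ and $a=a_t$. Fix $j$ and let $\eta=w_{t+1}(K_{k+2}(j))$. By (P1), for each $i\le j$ there is a subspace $V_i$ of dimension at most $t+1$ with
$$K_{k+1}(i)\subseteq V_i+\eta B.\tag{2}$$
Let $v_i$ be a point of $V_i$ nearest to $y_i$, and let $\Delta_i=\|y_i-v_i\|$.

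We first locate $v_i$. Write $K=K_k(i)$ and $w=w_t(K)$. By (1), some $x\in K$ has $\|y_i-ax\|\le aw$. By (2), some $x'\in V_i$ has $\|x-x'\|\le\eta$. Thus $\Delta_i\le\|y_i-ax'\|\le a(w+\eta)$, and so the vector $v_i-ax'\in V_i$ has norm at most $2a(w+\eta)$. Lemma 1(ii) places it in $2a(K+3\eta B)$. Since $ax'\in a(K+\eta B)$, we get
$$v_i\in3aK_k(i)+7a\eta B.\tag{3}$$

We next bound the drift away from the subspaces. For $i<j$, write
$$y_{i+1}=(y_i-v_i)L_{i+1}+v_iL_{i+1}+(y_{i+1}-y_iL_{i+1}).$$
The first term has norm at most $\Delta_i$. The second is within $10a\eta$ of $V_{i+1}$, by (3), (P2) and (2). The third is within $\eta$ of $V_{i+1}$, by (P3) and (2). Hence $\Delta_{i+1}\le\Delta_i+11a\eta$, and $\Delta_0=0$ gives $\Delta_j\le11na\eta$. Together with (3), this yields
$$y_j\in3aK_k(j)+18na\eta B\subseteq18na\big(K_{k+2}(j)+\eta B\big),$$
which is (1) for $t+1$.

**Conclusion.** Lemma 1(ii) with $V=E$ and $\eta=0$ shows that $w_{d-1}(K)B\subseteq K$ for every body $K$. So (1) with $t=d-1$ gives $y_n\in2a_{d-1}K_{2d}(n)$, that is,
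$$z_n-b_n\in2n(18n)^{d-1}\kappa^nD_{2d+1}(n).$$
Let $G$ be the maximum in the theorem. Then $|g(b_n)|\le G$, and $|g|\le2G$ on $D_{2d+1}(n)$. Therefore
$$|g(z_n)|\le\big(1+4n(18n)^{d-1}\kappa^n\big)G\le(18n)^d\kappa^nG.\qquad∎$$

## B Details and Proofs for POR-Splice

We write $P^\pi$ for the law of the trajectory, $\mu$ for the uniform mixture of the policies $\pi_\sigma$, and $\mathcal F_h$ for the class of functions $f_h$ induced by $\mathcal M$. Let $\beta=\varepsilon/(8p)$.

### B.1 Estimating the Transitions

This step is a simple variant of reward-free exploration (Kaufmann et al., 2021). Let $\iota=\log(4SAHT/\delta)$. Before episode $t$, let $N_t(h,s,a)$ be the visit counts and let $\hat P_t$ be the empirical kernel, chosen arbitrarily at unvisited nodes. Define
$$B_t(\tau)=\sum_{h<H}\min\Big\{1,\sqrt{S\iota/\max\{1,N_t(h,s_h,a_h)\}}\Big\}.$$
Play a policy $\pi_t$ that maximizes $\mathbb E^\pi_{\hat P_t}B_t$. After $T$ episodes, return the $\hat P_t$ for which this maximum was smallest.

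**Lemma 2.** *With probability at least $1-\delta/2$,*
$$\varepsilon_P:=\sup_\pi\mathrm{TV}(P^\pi,\hat P^\pi)\le10H^2S\sqrt{A\iota/T}.$$

*Proof.* The empirical law of $N$ samples on $S$ points has $\ell_1$ error at least $x$ with probability at most $2^Se^{-Nx^2/2}$ (Weissman et al., 2003). By a union bound, with probability at least $1-\delta/4$, each summand of each $B_t$ bounds the total variation error of the corresponding transition.

On this event, coupling the two processes step by step bounds $\mathrm{TV}(P^\pi,\hat P_t^\pi)$ by both $\mathbb E_P^\pi B_t$ and $\mathbb E_{\hat P_t}^\pi B_t$. Since $0\le B_t\le H$,
$$\sup_\pi\mathrm{TV}(P^\pi,\hat P_t^\pi)\le\mathbb E_{\hat P_t}^{\pi_t}B_t\le(H+1)\,\mathbb E_P^{\pi_t}B_t.$$
Summing over visits and applying Cauchy–Schwarz gives $\sum_tB_t(\tau_t)\le3HS\sqrt{AT\iota}$. By Azuma's inequality, $\sum_t\mathbb E_P^{\pi_t}B_t$ exceeds this sum by at most $H\sqrt{2T\iota}$ with probability at least $1-\delta/4$. Bounding the minimum over $t$ by the average proves the claim. ∎

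### B.2 Estimating the Rewards

A function in $\mathcal F_h$ is described by at most $3SAHU^2$ parameters in $[0,1]$. Changing each by at most $x$ changes the function by at most $3HUx$, because stochastic matrices do not increase $\ell_1$ norms. Choosing one model from each nonempty grid cell gives a $(1/T)$-cover $\mathcal N_h\subseteq\mathcal F_h$ in sup norm with $\log|\mathcal N_h|\le3SAHU^2\log(3HUT)$. Let $\hat f_h$ minimize the squared loss over $\mathcal N_h$, and set
$$\Lambda=3SAHU^2\log(3HUT)+\log(4p/\delta).$$

**Lemma 3.** *With probability at least $1-\delta/2$,*
$$\varepsilon_F^2:=\max_{h\in\mathcal H_p}\mathbb E_P^\mu(\hat f_h-f_h)^2\le27\Lambda/T.$$

*Proof.* Given $\hat P$, the episodes of step 2 are i.i.d. For $f'\in\mathcal N_h$, let $Y=(f'-o_h)^2-(f_h-o_h)^2$. Then $|Y|\le1$, its mean is $e=\mathbb E_P^\mu(f'-f_h)^2$, and its variance is at most $4e$.

By Bernstein's inequality and a union bound, every empirical mean is within $e/2+6\Lambda/T$ of the corresponding $e$. Some element of the cover has $e\le T^{-2}$. The minimizer therefore has $e\le3T^{-2}+24\Lambda/T$. ∎

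### B.3 Spliced Policies Cover All Policies

We will use the following consequence of Definition 1. If $h>m$ and two trajectories agree on steps $h-m+1,\dots,h$, then every function in $\mathcal F_h$ differs on them by at most $\beta$. Indeed, the two laws of $u_h$ are within $2\beta$ in $\ell_1$, and rewards lie in $[0,1]$.

**Lemma 4 (Coverage).** *Suppose that $\kappa<\infty$, and let $C=(18H)^{2U-2}\kappa^m$. For every difference $g$ of two functions in $\mathcal F_h$ and every policy $\pi$,*
$$\mathbb E_{\hat P}^\pi|g|\le2\beta+CM\,\mathbb E_{\hat P}^\mu|g|.$$

*Proof.* All probabilities in this proof are under $\hat P$. Treat the start of the episode as a node $x_0$ at time $0$. Let $q(x,x')$ be the probability of visiting $x'$ by following $\pi_{x'}$ after visiting $x$. No policy does better after any history ending at $x$. Hence every itinerary $\sigma=(x_1,\dots,x_k)$ satisfies
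$$\hat P^\pi(\text{visit }\sigma)\le\prod_{l=1}^kq(x_{l-1},x_l)=\hat P^{\pi_\sigma}(\text{visit }\sigma).\tag{4}$$

Fix a trajectory $\tau$ of positive probability under $\pi$, and now let $x_1,\dots,x_h$ denote its first $h$ nodes. For each $0\le i<j\le h$, independently draw a *bridge*: a path over steps $i+1,\dots,j$, generated by $\pi_{x_j}$ from $x_i$ and conditioned on visiting $x_j$. When $j=i+1$, the bridge is just step $j$ of $\tau$.

Let $X=\mathbb R^U\times\mathbb R^U$. Let $E$ be the space of pairs of balanced vectors with the $\ell_1$ norm, so that $d=2U-2$. The function $g$ comes from two internal models. Let $C_{ij}$ act on each component by the product of that model's updates along the bridge from $i$ to $j$. Assumption 1 gives the hypotheses of Theorem 1.

For an itinerary $\sigma$ contained in $\tau$ and ending at $x_h$, let $\tau_\sigma$ be the concatenation of the bridges between its consecutive nodes, starting from $x_0$. All these paths end with $(s_h,a_h)$. On them, $g$ is therefore one fixed linear functional of the pair of laws of $u_h$.

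Let $i_0=\max\{0,h-m\}$. If $i_0>0$, replace the first $i_0$ steps of $\tau$ by the bridge from $0$ to $i_0$. This changes $g$ by at most $2\beta$. Now apply Theorem 1 from time $i_0$ to time $h$. Its chains have at most $4U-3$ legs, and the initial bridge adds at most one. Thus
$$|g(\tau)|\le2\beta+C\sum_{\sigma\subseteq\tau}|g(\tau_\sigma)|,$$
where the sum is over itineraries ending at time $h$.

By the Markov property, $\tau_\sigma$ has the law of the first $h$ steps of $\pi_\sigma$ conditioned on visiting $\sigma$. Average over the bridges, then over $\tau$, and apply (4):
$$\mathbb E^\pi|g|\le2\beta+C\sum_\sigma\hat P^\pi(\text{visit }\sigma)\,\mathbb E^{\pi_\sigma}\big[|g|\,\big|\,\text{visit }\sigma\big]\le2\beta+C\sum_\sigma\mathbb E^{\pi_\sigma}|g|.$$
The last sum is at most $M\,\mathbb E^\mu|g|$. ∎

For large $\kappa$, we use the standard window argument.

**Lemma 5.** *For $g=\hat f_h-f_h$ and every policy $\pi$,*
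$$\mathbb E_P^\pi|g|\le2\beta+4SA\varepsilon_P+\sqrt{2MA^m}\,\varepsilon_F.$$

*Proof.* If $h\le m$, the empty itinerary gives $\mathbb E_P^\pi g^2\le A^mM\varepsilon_F^2$, which suffices.

Otherwise, call a node $x$ at time $h-m$ *heavy* if $P^\pi(x)\ge4\varepsilon_P$. The other nodes at that time have total probability at most $4SA\varepsilon_P$. Since $\pi_x$ is optimal under $\hat P$, every heavy node satisfies $P^{\pi_x}(x)\ge P^\pi(x)-2\varepsilon_P\ge P^\pi(x)/2$.

Let $\omega$ denote the next $m$ steps, and let $G(x,\omega)$ be the minimum of $|g|$ over trajectories containing $x$ and $\omega$. Then $G\le|g|\le G+2\beta$. For heavy $x$, the probability of $(x,\omega)$ under $\pi$ is at most $2A^m$ times its probability under the one-node itinerary $(x)$. Hence $\mathbb E_P^\pi[G^2\mathbf 1_{\rm heavy}]\le2A^mM\varepsilon_F^2$. Cauchy–Schwarz completes the proof. ∎

### B.4 Combining the Bounds

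*Proof of Theorem 2.* Let $\mathcal E=\sup_\pi|V(P,f,\pi)-V(\hat P,\hat f,\pi)|$. The output is $2\mathcal E$-optimal. Exchanging $P$ and $\hat P$ changes a value by at most $p\varepsilon_P$, and $\mathbb E_{\hat P}^\mu|\hat f_h-f_h|\le\varepsilon_F+\varepsilon_P$.

If $\kappa^2\le A$, Lemma 4 gives
$$\mathcal E\le p\big(2\beta+\varepsilon_P+CM(\varepsilon_F+\varepsilon_P)\big).$$
If $\kappa^2>A$, Lemma 5 gives
$$\mathcal E\le p\big(2\beta+(4SA+1)\varepsilon_P+\sqrt{2MA^m}\,\varepsilon_F\big).$$
In both cases, Lemmas 2 and 3 show that with probability at least $1-\delta$,
$$2\mathcal E\le\frac\varepsilon2+(SAH)^{O(U)}\sqrt{\frac{A_{\rm eff}^{\,m}\log(2T/\delta)}T}.$$
Since $\log A_{\rm eff}^{\,m}\le H\log A$, the stated choice of $T$ makes the second term at most $\varepsilon/2$ when $c$ is large enough. ∎

## C Proofs for the Lower Bounds

### C.1 A Testing Lemma

Fix a surjection $\chi$ from the actions to $\{\pm1\}$.

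**Lemma 6.** *Let $\varepsilon\le1/8$. Consider instances indexed by $z$ in a finite set and $b\in\{\pm1\}$, with common deterministic transitions and zero rewards before step $H$. Suppose that*
$$f_H^{z,b}=\tfrac12+2\varepsilon\,b\,\chi(a_H)\,\phi_z(a_1,\dots,a_{H-1}),$$
*where each $\phi_z$ takes values in $[0,1]$ and attains $1$. If $\mathbb E_z\phi_z(a)^2\le Z$ for every action sequence $a$ and uniform $z$, then $N(\varepsilon,1/4)\ge1/(96Z\varepsilon^2)$.*

*Proof.* Let $\mathbb Q_{z,b}$ be the law of the learner's transcript and output after $N$ episodes. Let $\mathbb Q_0$ be this law when the final feedback is a fair coin.

For $|x|\le1/4$, the KL divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+x)$ is $-\frac12\log(1-4x^2)\le3x^2$. By the chain rule, $\mathbb E_{z,b}\mathrm{KL}(\mathbb Q_0\|\mathbb Q_{z,b})\le12\varepsilon^2NZ$.

The optimal value is $1/2+2\varepsilon$, and the values of any policy in $(z,1)$ and $(z,-1)$ sum to $1$. No policy is $\varepsilon$-optimal in both. By the inequalities of Pinsker and Jensen, the average success probability is at most $1/2+\sqrt{6\varepsilon^2NZ}$. Requiring this to be at least $3/4$ proves the claim. ∎

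### C.2 Proof of Theorem 3

**Part (a).** Let $n=m'-1$, and let $\ell\ge1$ be the least integer with $A^{\ell-1}\ge H^2$. The observed state records the previous $\ell-1$ actions, which needs at most $AH^2$ states.

The internal states are $\pm1$, and $u_0=1$. Let $F_\lambda$ flip the state with probability $(1-\lambda)/2$. It multiplies balanced vectors, and $\mathbb E u$, by $\lambda$. The code $z$ is a sequence of $n$ actions, to be entered at steps $H-n,\dots,H-1$. Number these steps as positions $1,\dots,n$. Call position $i$ *damaged* if a wrong digit was entered at some position in $[i-\ell+1,i]\cap[n]$. The updates are as follows.

- Before the lock, the state is reset to $1$ with probability $1-\bar\rho$ and is otherwise unchanged. This multiplies balanced vectors by $\bar\rho$ and keeps $u=1$.
- Damaged positions use $F_\rho$.
- Undamaged positions and step $H$ use $F_{\bar\rho}$.

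Each update depends only on $(h,s_h,a_h)$ and satisfies Assumption 1. The model is $\gamma$-persistent when $\bar\rho=1$ and $\rho=1-2\gamma$.

Set $r_H(s,u,a)=1/2+2\varepsilon\bar\rho^{-m'}b\chi(a)u$, which lies in $[1/4,3/4]$. Lemma 6 applies with $\phi_z=(\rho/\bar\rho)^{|J|}$, where $J\subseteq[n]$ is the set of damaged positions and $0^0=1$.

It remains to bound $Z$. Fix the actions and draw $z$ uniformly, so that each digit is independently correct with probability $1/A$. Let $R(J)$ be the number of maximal runs of $J$ that end before position $n$. Every digit outside $J$ is correct. Each of the $R(J)$ runs has length at least $\ell$, and its last $\ell-1$ digits are also correct. A given set $J$ therefore has probability at most $A^{-(n-|J|)}H^{-2R(J)}$.

A set with $R(J)=R$ is determined by its $2R$ or $2R+1$ change points among $n$ positions, so there are at most $\binom{n+1}{2R+1}$ such sets. Since $n+1\le H$,
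$$\mathbb E_z\phi_z^2\le A_{\rm eff}^{-n}\sum_{R\ge0}\binom{n+1}{2R+1}H^{-2R}\le A_{\rm eff}^{-n}\sum_{R\ge0}\frac H{(2R+1)!}\le2H\,A_{\rm eff}^{-n}.$$

**Part (b).** Take internal states $0,\dots,U-1$, with $u_0=0$, and a code of $U-1$ actions. At step $i\le U-1$, action $z_i$ moves state $i-1$ to state $i$ with probability $\gamma$. Nothing else changes the state. Set
$$r_H(s,u,a)=\tfrac12+2\varepsilon\gamma^{-(U-1)}\,b\,\chi(a)\,\mathbf 1\{u=U-1\}.$$
Then $\phi_z$ is the indicator that the code was entered, and Lemma 6 applies with $Z=A^{-(U-1)}$. ∎

### C.3 Proofs of the Corollaries

For Corollary 1, use $m\le H$ in Theorem 2 and $m'=H$ in Theorem 3(a). Additional internal states can be left unreachable and unchanged. For $\gamma\le1/4$ we have $\gamma\le\log\Gamma\le6\gamma$, which gives the threshold.

For Corollary 2, minimality of $m$ gives $\bar\rho^{\,m-1}>\varepsilon/(8p)$. Hence
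$$A_{\rm eff}^{\,m}\le A\,\kappa^{2(m-1)}\le A\,(8p/\varepsilon)^{2\alpha-2},$$
and Theorem 2 gives the upper bound. For the lower bound, take the largest integer $m'$ with $\bar\rho^{\,m'}\ge8\varepsilon$. Then $m'\in[H]$ and $\bar\rho^{\,m'+1}<8\varepsilon$. It follows that $\kappa^{2(m'-1)}\ge A^{-2}(8\varepsilon)^{2-2\alpha}$, and Theorem 3(a) applies. ∎

### C.4 Proof of Proposition 2

The internal state consists of a flag and a bit. Initially the flag is up and the bit is $0$. Let $z$ be a code of $H-1$ actions. At each step $h<H$, a *tick* occurs independently with probability $\gamma$. A tick flips the bit, and it also lowers the flag permanently if $a_h\ne z_h$. Nothing else changes the internal state, so the model is $\gamma$-persistent.

The observed state starts at $0$ and increases by one whenever its parity disagrees with the hidden bit. It therefore counts the ticks. Let $\ell=\lfloor\gamma(H-1)\rfloor$. The final reward is $1$ if the flag is up and $s_H\ge\ell$, and all other rewards are $0$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So playing $z$ has value at least $1/2$.

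Draw $z$ uniformly. Couple the learner's run with a null run that uses the same randomness but always returns feedback $0$. The null run is independent of $z$. An episode can be rewarded only if it has at least $\ell$ ticks and the actions at its first $\ell$ ticks are correct. For each null episode, this has probability at most $A^{-\ell}$. The two runs thus agree with probability at least $1-NA^{-\ell}$.

For the same reason, the null output has expected value at most $A^{-\ell}$. By Markov's inequality, it is $1/4$-optimal with probability at most $4A^{-\ell}$. Success with probability $3/4$ therefore requires $(N+4)A^{-\ell}\ge3/4$. ∎

## D Proof of Proposition 1

We use the commutator construction of Ben-Or and Cleve (1992). Let $e_{ij}$ be the $3\times3$ matrix units. For distinct $i,j,k$,
$$(I+xe_{ij})(I+ye_{jk})(I-xe_{ij})(I-ye_{jk})=I+xy\,e_{ik}.$$
Let $\ell$ be a power of two with $\ell^2\le H$. Applying this identity recursively writes $I+x_1\cdots x_\ell\,e_{13}$ as a product of $\ell^2$ factors $I+x_{i(q)}G_q$, where each $G_q$ is a signed off-diagonal matrix unit.

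Let $\psi_0=\mathbf 1,\psi_1,\psi_2,\psi_3$ be the rows of a $4\times4$ Hadamard matrix. For a $3\times3$ matrix $Q$, define
$$W(Q)=\tfrac14\Big(\psi_0^\top\psi_0+\sum_{i,j=1}^3Q_{ij}\,\psi_i^\top\psi_j\Big).$$
Then $W(Q)W(Q')=W(QQ')$. Let $\gamma=1/H$. If $|\theta|\le\gamma$, the matrix $W((1-\gamma)(I+\theta G_q))$ has unit row sums and equals $(1-\gamma)I$ plus a nonnegative matrix. It is therefore a $\gamma$-persistent update.

Divide the episode into $\ell^2$ blocks of length $L=\lfloor H/\ell^2\rfloor$, followed by any leftover steps. For a code $z$ of $\ell$ actions, a step in block $q$ uses the update above with $\theta=\gamma\mathbf 1\{a_h=z_{i(q)}\}$. Leftover steps use $\theta=0$. The initial law is $(\psi_0+\psi_1)/4$, and the final reward vector is $(\psi_0+\psi_3)^\top/2$.

Let $\tau^{z'}$ play $z'_{i(q)}$ throughout block $q$. Since $G_q^2=0$,
$$f_H^z(\tau^{z'})=\tfrac12+\tfrac12(1-\gamma)^H(L\gamma)^\ell\,\mathbf 1\{z=z'\}.$$
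The coefficient of the indicator is at least $(2\ell^2)^{-\ell}/8$. Take $\ell$ to be the largest power of two below $\log H/(4\log\log H)$. For large $H$, the coefficient then exceeds $1/H$.

The constant function $1/2$ also lies in $\mathcal F_H$. It agrees with $f_H^z$ on every $\tau^{z'}$ except $\tau^z$, where the two differ by more than $1/H$. Each of these $A^\ell$ trajectories is thus $(1/H)$-independent of all the others, and $\dim_E(\mathcal F_H,1/H)\ge A^\ell$. ∎
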